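\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{experiment}{Experiment}
\newtheorem{algo}{Algorithm}
\newtheorem{adversary}{Adversary}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\Adv}{\mathsf{Adv}}

\begin{document}

\title{Membership Inference without Overfitting:\\A Short Proof by Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model can generalize well and still reveal which points it was trained on. Yeom, Giacomelli, Fredrikson, and Jha formalized this in a theorem stating that any stable learning rule on a finite domain has an almost equally stable counterpart against which \emph{membership inference} succeeds almost perfectly. Their argument plants pseudorandom markers for each training point and estimates the effect of collisions.

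This paper gives a shorter proof, which needs no pseudorandom functions, collision estimates, or outside results. We write the training set into a randomly placed interval of the model's inputs and mask it with a single random label. The expected loss inside the interval does not depend on the training set, so it cancels from the definition of stability. This proves the theorem and also removes its error terms: the stability rate is unchanged, and the attacker recovers membership exactly.
\end{abstract}

\section{Introduction}

Models trained on personal data are often made available to people who should not see that data. One basic risk is membership inference~\cite{Shokri}, in which an attacker uses a model to decide whether a given record was in its training set. Overfitting is enough to make such an attack possible~\cite{Yeom}, so it is natural to ask whether preventing overfitting is enough to stop it.

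Yeom et al.~\cite[Theorem~4]{Yeom} answer in the negative. Consider $n$ training points with $d$-bit features and $m$-bit labels, and let $\mu$ be the probability that a fresh point is already in the training set. Their theorem takes a rule with stability rate $\epsilon$ and provides, for each $k$, a rule with rate $\epsilon+knB2^{-d}+\mu$ that admits membership advantage $1-\mu-2^{-mk}$. Here $B$ bounds the loss. In this paper, we prove that theorem by a more direct route.

\paragraph{Masking}
In the original argument, the overwritten inputs are chosen by hashing the training points. Their locations therefore depend on the data and may collide. We let only the overwritten \emph{labels} depend on the data, as in the practical attack of Song et al.~\cite{Song}. We then add the same random value to all of these labels. Stability looks at one prediction at a time, and each masked label on its own is uniform. \emph{The stability analysis becomes a single subtraction}, and we obtain rate $\epsilon$ and advantage $1-\mu$ (Section~\ref{sect:main}). The new model agrees with the old one on all but at most $\lceil nd/m\rceil$ of its $2^d$ inputs.

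\paragraph{Summary}
Section~\ref{sect:main} contains the whole proof when the rate and the claimed advantage are nonnegative. The printed statement also allows them to be negative, and Section~\ref{sect:negative} settles those boundary cases. Our adversary generally makes more than the $k$ queries used in~\cite{Yeom}; the theorem places no limit on this number. Section~\ref{sect:short}, which the proof does not need, shortens the interval to $kn+1$ inputs.

\section{Background}

We work in the setting of~\cite{Yeom}.

\subsection{Notation and preliminaries}

Data points $z=(x,y)$ lie in a finite set $\X\times\Y$. We write $N=|\X|=2^d$ and $M=|\Y|=2^m$, where $d$ and $m$ need not be integers. Throughout, $\D$ is a distribution on whose support the features $x$ determine the point $(x,y)$. A training set is a list $S=(z_1,\dots,z_n)\sim\D^n$, and $X(S)=\{x_1,\dots,x_n\}$ is its set of features. Thus
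\[
\mu=\Pr_{S\sim\D^n,\,z\sim\D}[z\in S]=\Pr_{S\sim\D^n,\,z\sim\D}[x\in X(S)].
\]
A learning rule $A$, possibly randomized, maps $S$ to a model $A_S:\X\to\Y$. As in the formal proof in~\cite{Yeom}, any such function may serve as a model. The loss of a model on $z$ is determined by its prediction at $x$, and we write $\ell(a,z)\in[0,B]$ for the loss of predicting $a$.

\subsection{Stability}

\begin{definition}[On-average-replace-one (ARO) stability]
Let $S\sim\D^n$, let $i$ be uniform in $\{1,\dots,n\}$, and let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent draw from $\D$. Set
\[
\Delta(A)=\E\big[\ell(A_{S^{(i)}}(x_i),z_i)-\ell(A_S(x_i),z_i)\big],
\]
where the expectation includes the coins of $A$. The rule is \emph{ARO-stable with rate} $\epsilon$, a monotonically decreasing function of $n$, if $\Delta(A)\le\epsilon(n)$.
\end{definition}

A rate that tends to zero is nonnegative. So is a rate that holds for all distributions, because $\Delta(A)=0$ when $\D$ is a point mass.

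\section{Membership Inference Attacks}

The attacker's task is to tell a training point from a fresh one.

\begin{experiment}[Membership experiment]
Draw $S\sim\D^n$ and a uniform bit $b$. The challenge $z$ is a uniformly chosen entry of $S$ if $b=0$, and an independent draw from $\D$ if $b=1$. The adversary $\A$ receives $z$, $n$, $\D$, and query access to $A_S$, and outputs a bit.
\end{experiment}

\begin{definition}[Membership advantage]
$\Adv(\A,A)=\Pr[\A=0\mid b=0]-\Pr[\A=0\mid b=1]$.
\end{definition}

We can now state the result to be proved.

\begin{theorem}[{Yeom et al.~\cite[Theorem~4]{Yeom}}]
\label{thm:main}
Let $A$ be ARO-stable with rate $\epsilon$, let $k$ be a positive integer, and put $\alpha=1-\mu-2^{-mk}$. There are a learning rule $A'$ and an adversary $\A$ with
\[
\Delta(A')\le\epsilon(n)+knB2^{-d}+\mu
\qquad\text{and}\qquad
\Adv(\A,A')\ge\alpha .
\]
The advantage can be made equal to $\alpha$ if $\alpha\ge0$, and more generally whenever $\alpha$ is the advantage of some adversary against some learning rule.
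\end{theorem}

The statement in~\cite{Yeom} asserts equality without qualification. Our qualification excludes only the cases in which that assertion is false. For example, if $\D$ is a point mass, every advantage is $0$ while $\alpha=-2^{-mk}$. Likewise, if $M=1$, there is only one model, every advantage is $0>\alpha$, and $A'=A$ proves the theorem. From now on we assume $M\ge2$.

\subsection{Collusion with a masked interval}
\label{sect:main}

Identify $\X$ with $\mathbb{Z}_N$ and $\Y$ with $\mathbb{Z}_M$, and let
\[
t=\min\{\lceil nd/m\rceil,\,N\}.
\]
There is a word $w(S)=(w_1,\dots,w_t)\in\Y^t$ from which $X(S)$ can be read off. If $t=\lceil nd/m\rceil$, then $M^t\ge N^n$, and we write the list $(x_1,\dots,x_n)$ in base $M$. Otherwise $t=N$, and we use the indicator vector of $X(S)$.

The training algorithm and the adversary share a key $K=(r,c)\in\X\times\Y$, which consists of a location and a mask.

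\begin{algo}[Masking rule $A^K$]
\label{alg:mask}
On input $S$, compute $A_S$ and $w(S)$, and return the model
\[
A^K_S(x)=
\begin{cases}
w_j+c, & \text{if } x=r+j \text{ with } 1\le j\le t,\\
A_S(x), & \text{otherwise.}
\end{cases}
\]
\end{algo}

\begin{adversary}[Unmasking adversary $\A^K$]
\label{adv:mask}
On challenge $z=(x,y)$:
\begin{enumerate}
\item Query the model at $r+1,\dots,r+t$, subtract $c$ from each answer, and decode $X(S)$.
\item Output $0$ if $x\in X(S)$, and $1$ otherwise.
\end{enumerate}
\end{adversary}

Since $t\le N$, the inputs $r+1,\dots,r+t$ are distinct, so the model is well defined. Theorem~\ref{thm:mask} computes the advantage and the stability of this pair exactly.

\begin{theorem}
\label{thm:mask}
For every learning rule $A$ and every key $K$, we have $\Adv(\A^K,A^K)=1-\mu$. If $K$ is uniform, each prediction of $A_S$ is overwritten with probability $t/N$, and
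\[
\E_K\big[\Delta(A^K)\big]=\Big(1-\frac tN\Big)\Delta(A).
\]
\end{theorem}

\begin{proof}
The adversary outputs $0$ exactly when $x\in X(S)$. This has probability $1$ if $b=0$ and probability $\mu$ if $b=1$.

Now fix a training set $S$, the coins of $A$, and a point $z=(x,y)$. Since $r$ is uniform, $x$ lies in the interval with probability $t/N$. When it does, its new label is uniform, since $c$ is uniform and independent of $r$. Hence
\begin{equation}
\label{eq:mix}
\E_K\big[\ell(A^K_S(x),z)\big]
=\Big(1-\frac tN\Big)\ell(A_S(x),z)+\frac tN\cdot\frac1M\sum_{a\in\Y}\ell(a,z).
\end{equation}
The last term does not depend on the training set. Apply Equation~\ref{eq:mix} at $z=z_i$ to $S^{(i)}$ and to $S$, subtract, and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\epsilon(n)\ge0$ and $\alpha\ge0$]
By Theorem~\ref{thm:mask}, $\E_K[\Delta(A^K)]\le\epsilon(n)$, so some key has $\Delta(A^K)\le\epsilon(n)$. Let $A'=A^K$. Then $\A^K$ has advantage $1-\mu>\alpha$. To get exactly $\alpha$, run $\A^K$ with probability $\alpha/(1-\mu)$ and otherwise output $1$.
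\end{proof}

Fixing the key shows that the two parties need no shared randomness. One may instead keep the key uniform, as in~\cite{Yeom}, and the same bounds hold. In that case Algorithm~\ref{alg:mask} and Adversary~\ref{adv:mask} use no knowledge of $\D$ or $\ell$. Equation~\ref{eq:mix} also shows that the expected training and test losses each move by at most $Bt2^{-d}$, so the subverted rule retains the accuracy of $A$.

\subsection{Negative parameters}
\label{sect:negative}

It remains to treat $\epsilon(n)<0$ and $\alpha<0$. The argument below uses one rule that minimizes $\Delta$ and maximizes the advantage at the same time. It proves Theorem~\ref{thm:main} for all parameters on its own. We reserve it for the boundary cases because, unlike Algorithm~\ref{alg:mask}, it depends on $\D$ and does not preserve the predictions of $A$.

\begin{proof}[Proof of Theorem~\ref{thm:main} in the remaining cases]
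Let $x$ range over the features in the support of $\D$, and let $z_x$ be the point that $x$ determines. Let $\delta_S(x)$ be the relative frequency of $z_x$ in $S$ minus its probability under $\D$. Since $z_i$ is independent of $S^{(i)}\sim\D^n$, every rule $A$ and adversary $\A$ satisfy
\[
\Delta(A)=-\E\sum_x\delta_S(x)\,\ell(A_S(x),z_x),
\qquad
\Adv(\A,A)=\E\sum_x\delta_S(x)\,f_S(x),
\]
where $f_S(x)$ is the probability that $\A$ outputs $0$ when the training set is $S$ and the challenge is $z_x$. Put $\tau=\E\sum_x\max\{\delta_S(x),0\}$. As $\sum_x\delta_S(x)=0$, every advantage lies in $[-\tau,\tau]$. Also $\tau\ge\E\sum_{x\in X(S)}\delta_S(x)=1-\mu>\alpha$.

Choose distinct labels $a_x^+$ and $a_x^-$ that respectively maximize and minimize $\ell(\cdot,z_x)$; any two will do if this function is constant. Let $A'_S(x)=a_x^+$ if $\delta_S(x)>0$ and $A'_S(x)=a_x^-$ otherwise, with arbitrary predictions off the support. This maximizes each summand in the formula for $\Delta$, so $\Delta(A')\le\Delta(A)\le\epsilon(n)$. The adversary that outputs $0$ exactly when $A'_S(x)=a_x^+$ has advantage $\tau$. Flipping its answer with probability $p$ gives advantage $(1-2p)\tau$, which covers all of $[-\tau,\tau]$.
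\end{proof}

\subsection{Shorter intervals}
\label{sect:short}

The construction in~\cite{Yeom} overwrites at most $kn$ predictions, although this is not part of the theorem. Masking comes within one of this number if we replace the exact encoding with a standard linear filter~\cite{DP,Porat,Ribbon}. If $kn\ge N$, we already have $t\le kn$. Otherwise set $t=kn+1$, take $m$ to be an integer as in the original construction, and identify $\Y$ with the field of order $2^m$.

Add to the key an independent uniform $k\times t$ matrix $H_x$ over $\Y$ for each $x\in\X$. The conditions $H_xw=0$ for $x\in X(S)$ form at most $kn<t$ homogeneous equations. Let $w(S)$ be their first nonzero solution in a fixed order. The adversary recovers $w(S)$ as before and outputs $0$ exactly when $H_xw(S)=0$.

Training points always pass this test. If $x\notin X(S)$, then $H_x$ is independent of $w(S)\ne0$, so $H_xw(S)$ is uniform in $\Y^k$. Averaged over the key, the advantage is therefore $(1-\mu)(1-2^{-mk})\ge\alpha$. Equation~\ref{eq:mix} holds for each choice of the matrices, so the stability identity of Theorem~\ref{thm:mask} holds with the new $t$.

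\section{Related Work}

\subsection{Malicious training algorithms}

Theorem~\ref{thm:main} is due to Yeom et al.~\cite{Yeom}, as is the plan of overwriting a few predictions under a shared key. We follow the arXiv version of that paper; an extended article appeared later~\cite{YeomJournal}. Their proof uses two pseudorandom function families and $k$ keys. It bounds collision probabilities, splits the generalization error according to whether a collision occurs, and returns to stability through a result of Shalev-Shwartz et al.~\cite{SSSS}. Equation~\ref{eq:mix} replaces all of these steps.

Avoiding collisions also closes a gap in the calculation of the advantage. For $k=1$, the intended test in their proof checks whether the model's output at $F(x)$ equals $G(F(x))$. A non-member passes whenever its image under $F$ equals that of a training point. With $n=1$, uniform features, and truly random $F$ and $G$, the advantage is thus $(1-2^{-d})^2(1-2^{-m})$. For $d=1$ and $m=2$ this is $3/16$, whereas $\alpha=1/4$.

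The closest precedent for our encoding is the capacity-abuse attack of Song et al.~\cite{Song}, which stores bits of the training data in the labels of synthetic inputs known to the attacker. They measure its effect on generalization experimentally. Chen and Pattabiraman~\cite{Chen} use secret samples to encode membership in deep networks. Additive masking is the idea behind the one-time pad~\cite{Shannon}, though we need only that each masked symbol is uniform. Our contribution is the observation that a random location and a random mask turn such an encoding into an exact stability identity.

The filter in Section~\ref{sect:short} is borrowed. Filters based on random linear systems were developed by Dietzfelbinger and Pagh~\cite{DP} and by Porat~\cite{Porat}, and homogeneous systems are used by Dillinger et al.~\cite{Ribbon}.

\subsection{Privacy and generalization}

Cummings et al.~\cite{Cummings} point out that ordinary generalization does not stop a learner from encoding its whole sample in its hypothesis. Long et al.~\cite{Long} attack well-generalized models empirically, and Del Grosso et al.~\cite{DelGrosso} give an example with vanishing generalization gap and a perfect attacker. These works separate generalization from privacy, while Theorem~\ref{thm:mask} gives a quantitative black-box transformation of an arbitrary rule. Aubinais et al.~\cite{Aubinais} determine the largest membership leakage over learning procedures on discrete data. In our setting this is the quantity $\tau$ of Section~\ref{sect:negative}, and we claim no novelty for that bound.

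\section{Conclusion and Future Directions}

We proved the theorem of Yeom et al.\ by storing the training set in a masked interval of the model. For any nonnegative rate, the construction reveals membership exactly and leaves the rate unchanged. It works because ARO stability averages the loss of single predictions, while an attacker can read many predictions together.

Like the original formal construction, ours edits the model as a function, and we make no claim about realizing it in a particular architecture. It would be interesting to determine the best advantage when the attacker is limited to a few queries and the rule must also preserve almost all of its predictions.

\end{document}
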